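# A Short Proof of Strong Convergence for the Smoothed Functional Algorithm with Truncated Cauchy Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Mondal, Prashanth and Bhatnagar (2022): as the smoothing parameter decreases to zero, their algorithm converges almost surely to the stationary set of a smooth non-convex objective. Subtracting the boundary value from the truncated Cauchy density gives a smoothed objective whose gradient the algorithm estimates without bias. An additive term makes this objective monotone in the smoothing parameter, and a telescoping sum and the triangle inequality finish the proof. Beyond calculus, only the convergence of $L^2$-bounded martingales is used. Separately, we show that "decreases to zero" cannot be weakened to "tends to zero". The statement then remains true if the critical values contain no interval, but is false in general.

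## 1 Introduction

We study the stochastic optimization problem

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E_\xi[F(x,\xi)],$$

where $f$ is smooth, possibly non-convex, and accessible only through the noisy values $F(x,\xi)$.

Kiefer and Wolfowitz (1952) approached such problems through finite differences. The smoothed functional (SF) method of Katkovnik and Kulchitsky (1972) instead perturbs all coordinates at random. Mondal, Prashanth and Bhatnagar (2022), henceforth MPB, introduced a version with truncated Cauchy perturbations, called TCSF. Their main result (Theorem 1, "Strong Convergence") says that its iterates converge almost surely to $H=\{x:\nabla f(x)=0\}$. Their argument estimates the bias by a Taylor expansion, passes to the gradient ODE through the theorem of Kushner and Clark (1978), and then studies that ODE.

**Our contributions.**

*(a) A direct proof:* We prove the theorem from one integration by parts and three short steps (Proposition 1 and Section 4.1). We use no ODE and no general convergence theorem for stochastic approximation.

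*(b) Fewer assumptions:* The proof gives $\nabla f(x_k)\to0$ almost surely without third derivatives or bounded iterates.

*(c) The role of monotonicity:* MPB describe the smoothing sequence $\delta_k$ as one that "diminishes to zero", and all their schedules are non-increasing. We prove their theorem with that meaning. Their numbered assumption, however, records only $\delta_k\to0$. Under that weaker reading the theorem is false (Proposition 3), although it holds under the usual additional hypothesis of the ODE method (Proposition 2). The main proof depends on neither proposition.

**Comparison to related works.** The difficulty is that the bias tends to zero but need not be summable against the step-sizes $\gamma_k$. The ODE method tolerates such a bias, but it needs interpolation, a limiting flow and a description of limit sets. Even then it places the limit points only in the chain recurrent set, which can be larger than $H$ (Hurley, 1995). Reaching $H$ takes a further condition on the critical values (Benaïm, 1999; Tadić and Doucet, 2017).

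The simplest proofs we know for stochastic gradient methods use $f$ itself as a Lyapunov function. Orabona (2020) simplified the analysis of Bertsekas and Tsitsiklis (2000) in this way, and Li and Milzarek (2022) gave a general form. With finite differences this route needs a condition such as $\sum_k\gamma_k\delta_k<\infty$ (see Karandikar and Vidyasagar, 2023), which MPB do not assume. For their experimental schedule $\gamma_k=k^{-0.6}$, $\delta_k=k^{-0.09}$, even $\sum_k\gamma_k\delta_k^4$ diverges.

Our ingredients have precedents. Unbiasedness for a smoothed objective is the founding idea of SF methods; see also Flaxman et al. (2005) and Ghadimi and Lan (2013). Successively smoothed objectives appear in Gupal and Norkin (1977). The closest work is by Miasojedow and Zakrzewski (2026), who telescope a mollified objective along non-increasing radii, using a kernel that vanishes on its boundary. For Borel objectives, each change of radius costs them a multiple of $\log(\delta_k/\delta_{k+1})$, and they obtain averaged and subsequential stationarity. Their last-iterate results assume the Polyak–Łojasiewicz condition. With our Lyapunov function, decreasing the radius costs nothing. Our last step is a direct form of a classical first-passage argument (Conn et al., 2000, Theorem 6.4.6), which also underlies the proofs of Orabona and of Li and Milzarek.

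Section 2 describes the algorithm and the smoothed objective. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 SF gradient estimation with a lowered Cauchy kernel

Let $U$ be the closed unit ball of $\mathbb R^d$.

**Definition 1 (Truncated Cauchy distribution).** This is the distribution on $U$ whose density $h(u)$ is proportional to $(1+\|u\|^2)^{-(d+1)/2}$.

Inside $U$ we have $\nabla h=-\psi h$, where

$$\psi(u)=\frac{(d+1)u}{1+\|u\|^2},\qquad \|\psi(u)\|\le\frac{d+1}{2}.$$

**Algorithm 1 (TCSF).** Fix $x_1\in\mathbb R^d$ and deterministic sequences $\gamma_k,\delta_k>0$. For $k=1,2,\dots$, draw $u_k\sim h$ and two copies $\xi_k^+,\xi_k$ of $\xi$, independently of each other and of the past $\mathcal F_k$. Set

$$G_k=\frac{F(x_k+\delta_ku_k,\xi_k^+)-F(x_k,\xi_k)}{\delta_k}\,\psi(u_k),\qquad x_{k+1}=x_k-\gamma_kG_k .$$

Let $h_0$ be the value of $h$ on the unit sphere, and put $\kappa=h-h_0$ on $U$. This kernel is non-negative and even, vanishes on the sphere, and has mass $c=\int_U\kappa\in(0,1)$. When $\nabla f$ is $B$-Lipschitz, define

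$$V_\delta(x)=\int_U f(x+\delta u)\,\kappa(u)\,du+\frac B2\delta^2,\qquad\delta\ge0 .$$

**Proposition 1.** *Suppose that $\nabla f$ is $B$-Lipschitz.*

*(a) For $\delta>0$,* $\displaystyle\mathbb E_{u\sim h}\Big[\frac{f(x+\delta u)-f(x)}{\delta}\,\psi(u)\Big]=\nabla V_\delta(x)$.

*(b) $\nabla V_\delta$ is $B$-Lipschitz, and $\|\nabla V_\delta-c\nabla f\|\le B\delta$.*

*(c) $V_\delta(x)$ is non-decreasing in $\delta$, and $cf\le V_\delta\le cf+B\delta^2$.*

*Proof.* Since $\psi h=-\nabla\kappa$ and $\kappa$ vanishes on the sphere, integration by parts turns the expectation in (a) into

$$\int_U\nabla f(x+\delta u)\,\kappa(u)\,du=\nabla V_\delta(x).$$

This formula also gives (b). Since $\int_U u\,\kappa(u)\,du=0$,

$$\partial_\delta V_\delta(x)=\int_U\langle\nabla f(x+\delta u)-\nabla f(x),u\rangle\,\kappa(u)\,du+B\delta\ \in\ [0,2B\delta].$$

Together with $V_0=cf$, this gives (c). ∎

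**Remark 1.** Proposition 1 of MPB states an identity like (a) with $h$ in place of $\kappa$. That version omits a boundary term: for linear $f$, its two sides differ by the factor $c$. Subtracting $h_0$ makes the identity exact.

## 3 Convergence Results

### 3.1 Decreasing smoothing parameters

Write $\eta_k^+=F(x_k+\delta_ku_k,\xi_k^+)-f(x_k+\delta_ku_k)$ and $\eta_k=F(x_k,\xi_k)-f(x_k)$ for the measurement errors. The assumptions of MPB are as follows.

**(A1)** $\gamma_k\to0$, $\delta_k\to0$, $\sum_k\gamma_k=\infty$ and $\sum_k(\gamma_k/\delta_k)^2<\infty$.

**(A2)** $f\in C^3$, its third derivatives are bounded, and $\|\nabla^2f\|\le B$.

**(A3)** For all $k$, the second moments of $\eta_k$ and $\eta_k^+$ are at most $\beta_1$, and those of $f(x_k)$ and $f(x_k\pm\delta_ku_k)$ are at most $\beta_2$.

**(A4)** The sequence $(x_k)$ is almost surely bounded.

The next theorem uses (A2) only through its consequence that $\nabla f$ is $B$-Lipschitz.

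**Theorem 1 (Strong convergence).** *Let $\delta_k$ be non-increasing, let $\nabla f$ be $B$-Lipschitz, and assume (A1) and (A3). Then $\nabla f(x_k)\to0$ almost surely. If (A4) also holds, then $\operatorname{dist}(x_k,H)\to0$ almost surely.*

*Proof.* See Section 4.1.

### 3.2 Arbitrary smoothing parameters

Monotonicity can be exchanged for a condition on $f$. The following statement is known through the ODE method (Benaïm, 1999, Corollary 6.7). We prove it directly.

**Proposition 2.** *Assume (A1)–(A4), and suppose that $f(H)$ has empty interior. Then $\operatorname{dist}(x_k,H)\to0$ almost surely.*

*Proof.* See Section 4.2.

The condition holds if $H$ is countable. It also holds if $f\in C^d$, because $f(H)$ then has measure zero (Morse, 1939). In particular, it follows from (A2) when $d\le3$. One cannot drop both this condition and monotonicity.

**Proposition 3.** *There exist a dimension $d$, a compactly supported $f\in C^3(\mathbb R^d)$, a point $x_1$ and deterministic sequences $\gamma_k,\delta_k$ with the following property. With exact observations $F(x,\xi)=f(x)$, assumptions (A1)–(A4) hold, but with probability at least $1/2$ the iterates have a limit point outside $H$.*

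*Proof.* See Section 4.3.

## 4 Convergence proofs

Throughout, $g_k=\nabla V_{\delta_k}(x_k)$.

### 4.1 Proof of Theorem 1

*Step 1: the noise series converges.* By (A3), $\mathbb E\|G_k\|^2\le2(d+1)^2(\beta_1+\beta_2)/\delta_k^2$. Hence $S=\sum_k\gamma_k^2\,\mathbb E\|G_k\|^2$ is finite by (A1). Proposition 1(a) gives $\mathbb E[G_k\mid\mathcal F_k]=g_k$. The partial sums of $\sum_k\gamma_k(G_k-g_k)$ thus form a martingale with second moments at most $S$, which converges almost surely. Therefore

$$Z_n:=\sup_{m\ge n}\Big\|\sum_{k=n}^{m-1}\gamma_k(G_k-g_k)\Big\|\to0\quad\text{a.s.}\tag{1}$$

*Step 2: telescoping.* Since $\delta_{k+1}\le\delta_k$, parts (c) and (b) of Proposition 1 give

$$V_{\delta_{k+1}}(x_{k+1})\le V_{\delta_k}(x_{k+1})\le V_{\delta_k}(x_k)-\gamma_k\langle g_k,G_k\rangle+\frac B2\gamma_k^2\|G_k\|^2 .$$

By (c) and (A3), $V_{\delta_k}(x_k)$ is integrable, with mean at least $-\sqrt{\beta_2}$. Taking expectations and summing,

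$$\mathbb E\sum_k\gamma_k\|g_k\|^2\le V_{\delta_1}(x_1)+\sqrt{\beta_2}+\frac{BS}2<\infty.\tag{2}$$

*Step 3: comparison with the next small gradient.* Fix a sample path on which (1) holds and the series in (2) is finite, and let $\varepsilon>0$. Given $n$, let $m\ge n$ be the first index with $\|g_m\|\le\varepsilon$. It exists because $\sum_k\gamma_k=\infty$. For $n\le k<m$ we have $\|g_k\|\le\|g_k\|^2/\varepsilon$. Proposition 1(b) and the triangle inequality now give

$$\begin{aligned}c\|\nabla f(x_n)\|&\le\|g_m\|+B\delta_m+B\|x_m-x_n\|\\&\le\varepsilon+B\delta_m+BZ_n+\frac B\varepsilon\sum_{k=n}^{m-1}\gamma_k\|g_k\|^2 .\end{aligned}\tag{3}$$

The last three terms tend to zero as $n\to\infty$. Since $\varepsilon$ was arbitrary, $\nabla f(x_n)\to0$. Under (A4), the sequence is bounded and all its limit points lie in $H$, so $\operatorname{dist}(x_n,H)\to0$. ∎

### 4.2 Proof of Proposition 2

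Only Step 2 used monotonicity. We replace it by a classical level-crossing argument, in the manner of Nurminskii (1972).

Fix a bounded sample path satisfying (1). Put

$$\bar x_k=x_k-\sum_{j\ge k}\gamma_j(G_j-g_j),\qquad a_k=cf(\bar x_k).$$

Then $\bar x_{k+1}=\bar x_k-\gamma_kg_k$ and $\bar x_k-x_k\to0$. Consequently $g_k-c\nabla f(\bar x_k)\to0$ and $a_{k+1}-a_k\to0$. As $\nabla f$ is Lipschitz and $\gamma_k\to0$, for each $\varepsilon>0$ and all large $k$ we have

$$\|g_k\|>\varepsilon\quad\Longrightarrow\quad a_{k+1}\le a_k-\tfrac12\gamma_k\|g_k\|^2.\tag{4}$$

Suppose that the bounded sequence $(a_k)$ does not converge. Choose $t$ strictly between its lower and upper limits with $t/c\notin f(H)$. Infinitely many $k$ satisfy $a_k\le t<a_{k+1}$. Along these indices $a_k\to t$, and $g_k\to0$ by (4). A limit point of the corresponding $\bar x_k$ lies in $H$ and has $f$-value $t/c$, a contradiction.

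So $(a_k)$ converges. By (4) and $\sum_k\gamma_k=\infty$, the index $m$ of Step 3 exists. For large $n$, the sum in (3) is at most $2(a_n-a_m)$, which tends to zero. Step 3 completes the proof. ∎

### 4.3 Proof of Proposition 3

We start from the phenomenon found by Whitney (1935): a connected set of critical points can join a low level of a function to a high one. We arrange that different smoothing radii create small forces in different directions. Alternating among these radii pulls the iterate up along the critical set. It then falls back through non-stationary points, and the cycle repeats with smaller radii.

*Step 1: a flat critical set.* Following Hajłasz (2003), we combine two published results.

- By the embedding theorem of Assouad (1983), there are $\ell$, $C$ and $\iota:[0,1]\to\mathbb R^\ell$ with $C^{-1}|t-t'|^{1/8}\le\|\iota(t)-\iota(t')\|\le C|t-t'|^{1/8}$.
- By the extension theorem of Whitney (1934), a function on a compact set $A\subset\mathbb R^\ell$ satisfying $|w(v)-w(v')|\le C'\|v-v'\|^8$ extends to a $C^7$ function on $\mathbb R^\ell$ whose derivatives of orders $1,\dots,7$ vanish on $A$.

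Take $A=\iota([0,1])$, $a=\iota(0)$, $b=\iota(1)$ and $w(\iota(t))=t$. After composing the extension with a smooth function, we may assume that $w(a)=0$ and that $w=1$ near $b$.

Let $\rho$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $\rho'<0$ on $(0,1)$. Set $d=\ell+2$. For $y=(v,s)\in\mathbb R^{d-1}$, define

$$W(y)=w(v)\rho(s),\qquad\Gamma=(A\times\{0,1\})\cup(\{a\}\times[0,1]).$$

The compact set $\Gamma$ is path connected, and the derivatives of $W$ of orders $1,\dots,7$ vanish on it. Hence $\|\nabla W(y)\|=O(\operatorname{dist}(y,\Gamma)^6)$ near $\Gamma$.

*Step 2: the objective.* Choose a smooth $d$-periodic curve $P:\mathbb R\to\mathbb R^{d-1}$ such that $P(0),\dots,P(d-1)$ are the vertices of a simplex with $\Gamma$ in its interior. For $0<|z|<1$ put $p(z)=P\big(\sqrt{\log(1/|z|)}\big)$, and define

$$f(y,z)=W(y)+z^2+z^4\Big(\tfrac12\|y\|^2-\langle y,p(z)\rangle\Big),\qquad f(y,0)=W(y).$$

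Since $p^{(j)}(z)=O(|z|^{-j})$ as $z\to0$, this function is $C^3$. Moreover $\partial_z^2f=2+O(z^2)$ for bounded $y$.

Fix $R$ with $\Gamma\subset\{\|y\|\le R-2\}$. Choose $\zeta_0\in(0,1)$ so that $\partial_z^2f\ge1$ on the cylinder $\{\|y\|\le R,\ |z|\le\zeta_0\}$. Multiply $f$ by a smooth cutoff that equals $1$ on this cylinder and has compact support in $\{|z|<1\}$. On the cylinder $f$ is even in $z$, so

$$z\,\partial_zV_\delta(y,z)\ge cz^2\qquad\text{for }\|y\|\le R-1,\quad|z|\le\zeta_0/2,\quad0\le\delta\le\zeta_0/2.\tag{5}$$

The point $x^\circ=(b,\tfrac12,0)$ is not stationary, because $\partial_sf(x^\circ)=\rho'(\tfrac12)\ne0$.

*Step 3: two kinds of moves.* Let $r_n=e^{-n^2}$, with $n$ large. Write $D(q,r)$ for the closed ball in $\mathbb R^{d-1}$ with centre $q$ and radius $r$.

**Pulling.** With $u^{(d)}$ the last coordinate of $u$, put

$$\mu=\int_U(u^{(d)})^4\kappa(u)\,du,\qquad p_n=\frac1\mu\int_U(u^{(d)})^4\,p(r_nu^{(d)})\,\kappa(u)\,du .$$

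Dominated convergence gives $p_n-P(n)\to0$. By the symmetry of $\kappa$, for $y$ near $\Gamma$,

$$\nabla_yV_{r_n}(y,0)=\mu r_n^4(y-p_n)+O\big((\operatorname{dist}(y,\Gamma)+r_n)^6\big).\tag{6}$$

For large $n$, every $q$ within distance $r_n$ of $\Gamma$ is a convex combination $\sum_{j=0}^{d-1}\lambda_jp_{n+j}$ with all $\lambda_j>0$. Consider the vector field

$$X=\sum_{j=0}^{d-1}\frac{\lambda_j}{\mu r_{n+j}^4}\nabla V_{r_{n+j}} .$$

By (6), its $y$-component on $D(q,r_n)\times\{0\}$ is

$$X_y=y-q+O(r_n^6r_{n+d}^{-4})=y-q+o(r_{n+1}),$$

uniformly in $q$. By continuity, there is $\zeta\in(0,\zeta_0/2]$, depending on $n$ and $q$, such that $\langle X_y,y-q\rangle>0$ whenever $r_{n+1}/2\le\|y-q\|\le r_n$ and $|z|\le\zeta$.

Together with (5), this shows that the flow of $-X$ preserves the cylinder $D(q,r_n)\times[-\zeta,\zeta]$. Uniformly over starting points in it, $z\to0$, and $y\in D(q,r_{n+1}/2)$ at all large times. We call this move the *pull to $q$*.

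**Falling.** Take $X=\nabla V_0=c\nabla f$, and start the flow of $-X$ in $D((b,r_n/2),r_n/4)\times[-\zeta,\zeta]$. By (5), $|z|$ decays exponentially. While $v$ stays near $b$,

$$\dot v=O(z^4),\qquad\dot s=-c\rho'(s)+O(z^4),$$

and the error terms have total integral $O(\zeta^4)$. For sufficiently small $\zeta\le r_n/2$, we therefore have $\|v-b\|\le r_n/3$ and $r_n/8\le s\le1+r_n/8$ at all times.

Since $-\rho'$ has a positive minimum on $[r_n/8,1-r_n/8]$, the coordinate $s$ reaches $1-r_n/8$ within a bounded time. Afterwards it stays above $1-r_n/4$. So, uniformly over starting points, $z\to0$, and $y\in D((b,1),r_n/2)$ at all large times. On the way, the trajectory passes within $r_n$ of $x^\circ$.

*Step 4: joining the moves.* For each large $n$, choose a finite chain in $\Gamma$ from $(b,1)$ to $(b,0)$ with consecutive distances at most $r_n/2$, and append the point $(b,r_n/2)$. Round $n$ consists of the pulls to these points in order, then the fall, and then one more pull to $(b,1)$.

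Number the moves of all rounds by $i=1,2,\dots$, and let $K_i$ be the starting cylinder of move $i$. The final $y$-ball of each move lies in the interior of the starting $y$-ball of the next, and $z\to0$ during each move. Hence, for every sufficiently large $T_i$, the flow of move $i$ at time $T_i$ maps $K_i$ onto a compact subset of the interior of $K_{i+1}$.

*Step 5: the schedule.* The field of move $i$, in round $n$, is a finite sum $X=\sum_j\alpha_j\nabla V_{\sigma_j}$ with $\alpha_j>0$ and $0\le\sigma_j\le r_n$. Fix $T_i$ as above with $T_i\sum_j\alpha_j\ge1$. Put $\tau=T_i/N$, and run the algorithm through $N$ repetitions of the cycle of parameter pairs

$$(\gamma,\delta)=\big(\tau\alpha_j,\ \max\{\sigma_j,\tau^{1/4}\}\big).$$

This block adds at least $1$ to $\sum_k\gamma_k$ and $O(\tau^{1/2})$ to $\sum_k(\gamma_k/\delta_k)^2$. Here and below, constants may depend on $i$.

With exact observations, $\|G_k\|\le(d+1)\sup\|\nabla f\|$. By Proposition 1, one cycle started at $x$ therefore changes the iterate by $-\tau X(x)+O(\tau^{5/4})$, plus a martingale difference of size $O(\tau)$. The field $X$ is bounded and Lipschitz. Doob's inequality and the discrete Gronwall inequality then bound the $L^2$ norm of the largest deviation from the flow by $O(\tau^{1/4})$, uniformly in the starting point.

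We can thus choose $N$ so large that the following hold.

- All radii in the block are at most $r_n$.
- The block adds at most $2^{-i}$ to $\sum_k(\gamma_k/\delta_k)^2$.
- From any start in $K_i$, with probability at least $1-2^{-i-1}$, the block ends in $K_{i+1}$ and, if it is a fall, comes within $2r_n$ of $x^\circ$.

Concatenate the blocks and take $x_1\in K_1$. The schedule satisfies (A1). Assumptions (A2) and (A3) hold because $f$ is $C^3$ with compact support and the observations are exact. Assumption (A4) holds because the steps are uniformly bounded, and $G_k=0$ when $x_k$ is farther than $1$ from the support of $f$. With probability at least $1/2$ every block succeeds, and then $x^\circ\notin H$ is a limit point of $(x_k)$. ∎

## 5 Conclusions and future work

TCSF is an unbiased stochastic gradient method for the functions $V_{\delta_k}$, which decrease pointwise when $\delta_k$ decreases. Its strong convergence is therefore no harder to prove than that of ordinary stochastic gradient descent. We have not revisited the results of MPB on rates or on the avoidance of unstable equilibria. It would be interesting to find the least dimension in which Proposition 3 holds. By Proposition 2, it is at least four.
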